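\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\one}{\vv 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Continuation Path for Sparse Minimum-Variance Portfolio Selection Must Jump, and Its Destination Is PSPACE-Hard to Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent method for choosing a minimum-variance portfolio of $k$ out of $p$ assets deforms a Boolean relaxation from convex to concave and follows its minimizer with Frank--Wolfe steps. It has been claimed that a continuous deformation ends at an optimal portfolio. We ask where it does end. First, unless the unconstrained portfolio is already sparse, no nonconstant continuous path of stationary points reaches the optimum. Second, it is PSPACE-hard to decide whether a slow deformation returns the optimum. This holds for $k=p-1$, where the optimum can be found by comparing $p$ candidates, and for correlation matrices arbitrarily close to the identity. For general correlation matrices, it is PSPACE-hard to tell an optimal output from one with exponentially larger variance. The hardness does not come from bifurcations. The entire computation takes place on one continuous branch of nondegenerate local minimizers, which starts at the global minimizer.
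\end{abstract}

\section{Introduction}
We study what a convex-to-concave continuation computes when it is run slowly. Our setting is the sparse minimum-variance problem, in which an investor may hold at most $k$ of $p$ assets. \citet{MQAM} extend its objective to fractional selections, using a parameter $\delta$ that leaves the values at binary points unchanged. For small $\delta$ the extension is convex on most of its domain, and for large $\delta$ it is concave. Their algorithm, \texttt{Grid-FW}, raises $\delta$ along a grid while taking Frank--Wolfe steps, and it performs well in their experiments.

They prove that the set of global minimizers is upper hemicontinuous in $\delta$. From this they conclude that the method is exact when $\delta$ increases continuously, so that its errors are due to discretization. However, upper hemicontinuity permits jumps, and a local method need not follow them. Which portfolio, then, does the method return once discretization error is removed?

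We first show that a jump is unavoidable in every nontrivial instance. We then show that, before it jumps, the path of local minimizers can carry out any polynomial-space computation. In our construction each memory cell is an asset whose selection variable lies at or just below one, and $\delta$ serves as the clock. When the computation ends, the selection variable of one of two designated assets falls to zero. Dropping the first is optimal, and dropping the second is not.

Predicting the method is therefore PSPACE-hard, even when only one asset is to be dropped and the assets are almost uncorrelated. On other instances the method misses the optimal variance by an exponential factor, however slowly it is run.

Section~\ref{sec:problem} describes the problem, the method and earlier work. Section~\ref{sec:method} presents the reduction and states our results. Section~\ref{sec:apps} gives three consequences, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:scaling} collects some invariances of the relaxation, and Appendix~\ref{app:proofs} contains the proofs.

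\section{Sparse portfolio optimization}\label{sec:problem}
Vectors are written in bold. We write $\vv e_j$ for a coordinate vector, $\one$ for a vector of ones, $I$ for the identity and $J=\one\one^\top$. Powers and quotients of vectors are entrywise, and $[u]_+=\max(u,0)$. An unmarked norm is the Euclidean or spectral norm. For a binary vector $\vv s$, the matrix $\Sigma_{[\vv s]}$ is the principal submatrix of $\Sigma$ on the support of $\vv s$. Inputs to computational problems are rational and written in binary.

\subsection{Sparse selection and its Boolean relaxation}
Let $\Sigma$ be a positive definite covariance matrix with largest eigenvalue $\eta_1$ and smallest eigenvalue $\eta_p$. Among portfolios supported on $\vv s$ whose weights sum to one, the least variance is $1/(\one^\top\Sigma_{[\vv s]}^{-1}\one)$, attained by weights proportional to $\Sigma_{[\vv s]}^{-1}\one$. The selections of $k$ assets are the corners of
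\[
\cS_k=\{\vv t\in[0,1]^p:\one^\top\vv t=k\}.
\]
A corner of least variance is called \emph{optimal}. With $T=\diag(\vv t)$ and $\delta>0$, the relaxation of \citet{MQAM} is
\begin{equation}\label{eq:f}
f_\delta(\vv t)=-\vv t^\top\big(T\Sigma T+\delta(I-T^2)\big)^{-1}\vv t .
\end{equation}
The inverted matrix is positive definite on the whole cube, so $f_\delta(\vv t)$ is smooth in $(\delta,\vv t)$. At a corner, $f_\delta(\vv s)=-\one^\top\Sigma_{[\vv s]}^{-1}\one$. If all $t_j>0$, then
\begin{equation}\label{eq:A}
f_\delta(\vv t)=-\one^\top(\Sigma+A)^{-1}\one,\qquad A=\delta(T^{-2}-I).
\end{equation}
A point $\vv t\in\cS_k$ is \emph{stationary} if it minimizes $\vv u\mapsto\nabla f_\delta(\vv t)^\top\vv u$ over $\cS_k$.

\subsection{The continuation method}
\texttt{Grid-FW} uses a geometric grid of $n$ values of $\delta$, from $\delta_1=3\eta_p\varepsilon^2/(1+3\varepsilon^2)$ to $\eta_1$. It starts at $\vv t=(k/p)\one$ and performs the following update $m$ times at each grid value:
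\[
\vv s\in\operatorname*{argmin}_{\text{corners }\vv u}\nabla f_\delta(\vv t)^\top\vv u,\qquad \vv t\leftarrow(1-\alpha)\vv t+\alpha\vv s .
\]
The corners $\vv s$ are said to be \emph{visited}, and the last one is the \emph{final portfolio}. The algorithm also reports the best corner visited. We fix any $\varepsilon\in(0,0.01]$; the original experiments use $\varepsilon\le0.001$.

We say that a statement holds for \emph{all slow runs} if there is $\alpha_0>0$ such that it holds for every $\alpha\in(0,\alpha_0]$, every $n\ge n_0(\alpha)$, every $m\ge1$ and every way of breaking ties. Arithmetic is exact.

\subsection{Limitations and related work}
Our hardness results concern the worst case. The instances use exponentially fine precision, and we make no claim about market data or about the default values of $\alpha$ and $n$. We prove PSPACE-hardness and do not address membership in PSPACE.

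The relaxation originates in best subset regression \citep{COMBSS}, and the continuation is a form of graduated non-convexity \citep{BZ}. \citet{GLM} extend it to generalized linear models and also motivate it by continuity of the minimizers. \citet{Cheng} uses a related relaxation to screen assets and notes that the $j$th partial derivative vanishes as $t_j\to0$, a fact that we use in Theorem~\ref{thm:jump}. That paths of minimizers \emph{can} jump is classical \citep{GGJ}.

Convex regularization paths can have exponentially many pieces \citep{GJM,MY}, but each of their points is computable in polynomial time. The closest hardness result is due to \citet{GPS}, who show that homotopy methods for fixed points and Nash equilibria are PSPACE-complete to implement. Their paths may reverse direction in the homotopy parameter, and their target problems are PPAD-complete. In our result the parameter only increases, the path consists of nondegenerate local minimizers, and the target problem is solvable by inspection. Polynomial-space computation has also been found in the simplex method \citep{FS} and in continuous-time symmetric networks \citep{SO}.

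We borrow four ideas. These are reversible simulation \citep{Bennett,Eppstein}, repeated folding to create many oscillations \citep{Telgarsky}, clocked cells that hand a value to their neighbours \citep{LT}, and geometrically decaying weights that place a circuit inside a quadratic program \citep{FGHS}. Our contribution is to obtain a continuous nondegenerate branch from these ingredients, to realize it within the family~\eqref{eq:f}, and to control the algorithm from its first step to its last.

\section{Methodology}\label{sec:method}
The reduction has two stages. We first make a parametric quadratic program iterate a reversible circuit. We then reproduce that program in a small neighbourhood of one point of $\cS_{p-1}$.

\subsection{A parametric quadratic program}
An instance of \textsc{Orbit} consists of a state $\vv a\in\{0,1\}^N$ and gates $\pi_0,\dots,\pi_{L-1}$, each of which applies a bijection of $\{0,1\}^3$ to three of the $N$ wires. Put $\Phi=\pi_{L-1}\circ\dots\circ\pi_0$. The question is whether some iterate $\Phi^i(\vv a)$, $i\ge0$, has first bit one. By adding idle wires and identity gates, we may assume that $L\ge8$ and that $\pi_0$ does not involve the first wire. The following is a standard consequence of reversible simulation.

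\begin{lemma}\label{lem:orbit}
\textsc{Orbit} is PSPACE-hard.
\end{lemma}

The next lemma describes a curve of local minimizers of $\frac12\vv y^\top Q\vv y+(\vv b-\theta\vv c)^\top\vv y$ over $\vv y\ge\vv0$, with two \emph{output} coordinates $Y$ and $Z$ held at zero. The answer is determined by which output first acquires a negative partial derivative. Put $\Theta=L2^N+2$.

\begin{lemma}\label{lem:qp}
From an instance of \textsc{Orbit} one can compute in polynomial time a set of nodes $\cN=\cV\cup\{Y,Z\}$, a symmetric matrix $Q$ and vectors $\vv b,\vv c\ge\vv0$ indexed by $\cN$, and a number $\mu>0$, with the following property. For $\theta\le\Theta$ there are sets $S(\theta)\subseteq\cV$ and a continuous curve $\vv y(\theta)\in[0,2\Theta]^{\cN}$, supported in $S(\theta)$ and zero for $\theta\le0$, such that $\vv\sigma(\theta)=Q\vv y(\theta)+\vv b-\theta\vv c$ satisfies:
\begin{itemize}
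\item[(i)] $\vv y^\top\vv\sigma=0$, $\vv\sigma\ge0$ on $S(\theta)$, and $\vv\sigma\ge\mu$ on $\cV\setminus S(\theta)$. The principal submatrix of $Q$ on $S(\theta)$ is $\succeq\mu I$.
\item[(ii)] $\sigma_Z(\theta)\ge\mu$ for $\theta\le\Theta-2$, and $\sigma_Z(\Theta)\le-\mu$.
\item[(iii)] $\sigma_Y(\theta)\ge\mu$ for $\theta\le0$. For a no-instance this holds for all $\theta\le\Theta$. For a yes-instance, $\sigma_Y(\theta)\le-\mu$ for some $\theta\le\Theta-2$.
\end{itemize}
\end{lemma}

In the second stage every node becomes an asset, with $1-t_j$ approximately proportional to $y_j$. We add \emph{reservoir} assets, which carry almost all of the unit deficit $\sum_j(1-t_j)$, and \emph{anchor} assets, which let us prescribe the weights while keeping all variances equal. The computation takes place in a short interval of values of $\delta$.

\subsection{Theoretical properties}
Our first theorem holds for every covariance matrix and every $k$. Its hypothesis says only that the sparsity constraint is binding.

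\begin{theorem}\label{thm:jump}
Suppose that $\Sigma^{-1}\one$ has more than $k\ge1$ nonzero entries.
\begin{itemize}
\item[(i)] A continuous curve $\delta\mapsto\vv t(\delta)$ of stationary points that passes through an optimal corner is constant.
\item[(ii)] There is no continuous curve of global minimizers of $f_\delta$ over $\cS_k$ for $\delta\in(0,\eta_1]$.
\end{itemize}
\end{theorem}

From now on $k=p-1$, so that $\vv x=\one-\vv t$ ranges over the standard simplex $\Delta$. For a smooth function $F$ of $\vv x$, we call $g_j=\partial F/\partial x_j$ the \emph{score} of asset $j$. A Frank--Wolfe step \emph{picks} an asset $j$ of least score, visits the corner that drops $j$, and sets $\vv x\leftarrow(1-\alpha)\vv x+\alpha\vv e_j$. A point is stationary exactly when it is supported on assets of least score.

A stationary point is a \emph{regular minimizer} if $\vv h^\top\nabla^2F\,\vv h>0$ for every nonzero $\vv h$ that sums to zero and is supported on the assets of least score. This is the strong second-order sufficient condition. A \emph{principal branch} on $(0,\bar\delta]$ is a continuous curve of regular minimizers of $f_\delta(\one-\vv x)$ that are global minimizers for all sufficiently small $\delta$. This notion does not depend on any algorithm.

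\begin{theorem}\label{thm:branch}
Fix an integer $\Lambda\ge1$. Given a positive definite correlation matrix with $\|\Sigma-I\|\le1/\Lambda$ and a number $\bar\delta$, it is PSPACE-hard to decide whether there is a principal branch on $(0,\bar\delta]$.
\end{theorem}

\subsection{Algorithm}
Our main theorem shows that the result of the computation survives the jump and determines the output of \texttt{Grid-FW}.

\begin{theorem}\label{thm:main}
From an instance of \textsc{Orbit} and an integer $\Lambda\ge1$, one can compute a positive definite correlation matrix $\Sigma$, in time polynomial in $\Lambda$ and the size of the instance, such that the following holds for $k=p-1$. In all slow runs, the final portfolio is optimal if and only if the instance is a yes-instance. Moreover, either one of the following can be arranged:
\begin{itemize}
\item[(i)] $\|\Sigma-I\|\le1/\Lambda$;
\item[(ii)] for a no-instance, in all slow runs, every visited corner has variance at least $2^\Lambda$ times the optimal variance.
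\end{itemize}
\end{theorem}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm computes the final portfolio of slow runs, even when $k=p-1$ and all slow runs are promised to agree.
\end{corollary}

\begin{remark}[Scaling]
\citet{MQAM} also give a version of their method in which each asset is scaled by its standard deviation. The two versions coincide on correlation matrices, so Theorems~\ref{thm:branch} and~\ref{thm:main} cover both.
\end{remark}

\begin{remark}[Conditioning]
Every corner has variance between $\eta_p/k$ and $\eta_1/k$. Hence the gap in (ii) requires an ill-conditioned matrix, while (i) shows that hardness does not.
\end{remark}

\section{Applications}\label{sec:apps}
The first two examples use the no-instance with $\vv a=\vv0$ and eight identity gates. They need no complexity assumption.

\subsection{Example 1: An exponentially long branch}
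In this instance one node has $y_v(8i)\ge\mu$ and $v\notin S(8i+4)$ for $1\le i<2^N$. By Lemma~\ref{lem:curve} below, the corresponding $t_v$ leaves the value one and returns to it at least $2^N-1$ times along the principal branch. For fixed $\Lambda$, the number of assets is polynomial in $N$. Thus a selection variable can oscillate $2^{p^{\Omega(1)}}$ times before the first jump, even for almost uncorrelated assets.

\subsection{Example 2: An exponentially poor portfolio}
Fix $N$ and let $\Lambda$ grow in Theorem~\ref{thm:main}(ii). In all slow runs, both the final portfolio and the best visited portfolio have variance $2^{p^{\Omega(1)}}$ times the optimum. In particular, the method does not become exact in the continuous limit.

\subsection{Example 3: Best subset regression}
For least squares with design $U$, response $\vv z$ and no ridge term, the relaxation of \citet{GLM} is, up to normalization, $\min_{\vv\beta}\{\|\vv z-U\vv\beta\|^2+\vv\beta^\top A\vv\beta\}$. If $U^\top U=\Sigma$ and $U^\top\vv z=\one$, this equals $\|\vv z\|^2+f_\delta(\vv t)$. Theorem~\ref{thm:branch} therefore also holds for regression problems given by their Gram matrices, with normalized and almost orthogonal predictors.

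\section{Conclusion and future research}\label{sec:conc}
The continuation cannot reach a nontrivial optimum without a jump, and the branch that it follows before jumping can simulate polynomial space. Slowing the method down therefore guarantees neither an optimal portfolio nor an efficiently predictable one.

An explanation of its good empirical behaviour must use properties of the data. It would be useful to know whether the principal branch has polynomially many pieces after a small random perturbation of $\Sigma$, and whether Theorem~\ref{thm:main} persists for covariance matrices with a bounded number of factors.

\appendix
\section{Scaling}\label{app:scaling}
Composing an objective with a smooth function of positive derivative multiplies all scores by one positive number. It multiplies the Hessian by the same number and adds a multiple of $\vv g\vv g^\top$, which vanishes on the directions that define regularity. Such a composition therefore preserves Frank--Wolfe steps, stationary points and regular minimizers.

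Multiplying $\Sigma$ by a positive constant rescales $f_\delta$, $\delta$ and the grid, and leaves the iterates unchanged. It thus suffices to construct matrices with constant diagonal. Next, $-1/f_\delta(\vv t)$ is the minimum of $\vv\beta^\top(\Sigma+A)\vv\beta$ subject to $\one^\top\vv\beta=1$. Replacing $\Sigma$ by a positive definite matrix $\Sigma-vJ$ lowers this minimum, and every portfolio variance, by $v$. The replacement affects the algorithm only through the endpoints of the grid.

Finally, for $K\succeq0$, a vector $\vv w$, and $A$ as in~\eqref{eq:A} with $\vv t=\one-\vv x$, define
\[
\vv\beta=(I+KA)^{-1}\vv w,\qquad F^{K,\vv w}_\delta(\vv x)=\frac{\vv w^\top A\vv\beta}{2\delta}\ge0 .
\]
We have $d(\vv w^\top A\vv\beta)=\vv\beta^\top(dA)\vv\beta$ and $d\vv\beta=-(I+KA)^{-1}K(dA)\vv\beta$. As in \citet{MQAM}, this gives
\begin{equation}\label{eq:derivs}
\vv g=\frac{\vv\beta^2}{\vv t^3},\qquad
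\nabla^2F^{K,\vv w}_\delta=\diag\Big(\frac{\vv\beta}{\vv t^3}\Big)\big[3T^2-4\delta(I+KA)^{-1}K\big]\diag\Big(\frac{\vv\beta}{\vv t^3}\Big).
\end{equation}
Direct substitution shows two further facts.
\begin{itemize}
\item[(S1)] If $K=\Sigma^{-1}$ and $\vv w=2\Sigma^{-1}\one$, then $\vv\beta=2(\Sigma+A)^{-1}\one$ and $F_\delta^{K,\vv w}=\frac2\delta(f_\delta+\one^\top\Sigma^{-1}\one)$.
\item[(S2)] For $\lambda\ge0$, replacing $K$ by $K+\lambda\vv w\vv w^\top$ divides both $\vv\beta$ and $F^{K,\vv w}_\delta$ by $1+2\lambda\delta F^{K,\vv w}_\delta\ge1$. This is a composition of the kind described above.
\end{itemize}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Every language in PSPACE is decided by a reversible Turing machine in polynomial space \citep{Bennett}. Its step map is a partial injection on configurations that is computable and invertible in polynomial time. We may assume that the initial configuration has no predecessor.

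Attach a direction bit to the configuration. Take one step in that direction if possible, and otherwise reverse the direction. This is a bijection, and the orbit of the initial configuration visits exactly the configurations of the computation. Attach also a flag that is flipped whenever a step enters or leaves the set of accepting configurations.

A bijection that is computable and invertible in polynomial time is computed by a polynomial-time constructible circuit of three-bit reversible gates, using extra wires that start and end at zero \citep[Lemma~2, where it is credited to Jacopini, Mentrasti and Sontacchi]{Eppstein}. Take the flag as the first wire.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qp}]
We give each node $v$ a level and an affine \emph{input} $\phi_v(\vv z)$. We solve $z_v=[\phi_v(\vv z)]_+$ explicitly and then symmetrize the system.

\emph{The clock.} A node $o$ at level $0$ has input $\theta$. For each $j\in\{L,\dots,3L-1\}$, introduce a node with value $u_j$ and input $z_o-j$ at level $1$. For $i=N,\dots,0$, introduce a node with value $q_{j,i}$ at level $N+2-i$, whose input is
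\[
u_j-2\sum_{i'>i}q_{j,i'}-2^{i-1}L .
\]
The map $u\mapsto u-2[u-2^{i-1}L]_+$ folds $[0,2^iL]$ onto $[0,2^{i-1}L]$ and preserves the distance to $L\mathbb Z$. Suppose that each clock node equals the positive part of its input and that $\theta\le\Theta$. Then $u_j\le2^NL$, so $u_j-2\sum_iq_{j,i}=\dist(u_j,L\mathbb Z)$. Also $j-z_o+u_j=[j-z_o]_+$. Hence the affine expression $H_j=2-j+z_o-2u_j+2\sum_iq_{j,i}$ takes the value
\[
H_j=2-\dist\big([\theta]_+,\{j,j+L,j+2L,\dots\}\big).
\]

\emph{The registers.} For $0\le\ell<L$, partition the wires into the triple used by $\pi_\ell$ and singletons. Layer $\ell$ has one node for each block and each assignment of bits to that block. Call this assignment the node's \emph{old} bits, and its image under $\pi_\ell$ the \emph{new} bits. A node of layer $\ell$ and a node of layer $\ell+1\bmod L$ are in \emph{conflict} if the new bits of the first disagree with the old bits of the second on a common wire.

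Put $\vv a^{(L)}=\vv a$ and $\vv a^{(j+1)}=\pi_{j\bmod L}(\vv a^{(j)})$. For $j\ge L$, let $C_j$ be the set of nodes of layer $j\bmod L$ whose old bits agree with $\vv a^{(j)}$. Since the gates are bijections, these are also the nodes whose new bits agree with $\vv a^{(j+1)}$. Thus there is no conflict between $C_j$ and $C_{j+1}$. For $j>L$, every other node of layer $j\bmod L$ is in conflict with a node of $C_{j-1}$ and with a node of $C_{j+1}$.

For $v$ in layer $\ell$, put $j_v=L+\ell$ if $v\in C_{L+\ell}$, and $j_v=2L+\ell$ otherwise. Computing these numbers takes one pass through the circuit. Place $v$ at level $N+3$, with input
\[
\phi_v=H_{j_v}-5\sum_{v'\text{ in conflict with }v}z_{v'} .
\]
The clock and register nodes form $\cV$. Let $v_*$ be the node of layer $0$ that assigns one to the first wire. The outputs are at level $N+4$, with $\phi_Y=z_{v_*}-1$ and $\phi_Z=z_o-(\Theta-1)$.

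\emph{An explicit solution.} Let $S(\theta)$ consist of the clock nodes and the sets $C_j$ with $j\ge L$ and $|j-\theta|\le5/2$. These indices differ by at most five and $L\ge8$, so $S(\theta)$ contains no conflict. Define $\bar{\vv z}$ by the values above on the clock, by $[2-|j-\theta|]_+$ on each of these sets $C_j$, and by zero elsewhere. Then $\bar z_v=[\phi_v(\bar{\vv z})]_+$ on $S(\theta)$, and $\|\bar{\vv z}\|_\infty\le\Theta$. We claim that
\begin{equation}\label{eq:blocked}
\phi_v(\bar{\vv z})\le-1/2\qquad\text{for }v\in\cV\setminus S(\theta).
\end{equation}
This is clear if $H_{j_v}<-1/2$. Otherwise some $j\in\{j_v,j_v+L,\dots\}$ has $|j-\theta|\le5/2$, and $v\notin C_j$. The definition of $j_v$ then forces $j\ge2L$. One of $j\pm1$ lies within $3/2$ of $\theta$, so $v$ is in conflict with a node of value at least $1/2$. Hence $\phi_v(\bar{\vv z})\le2-5/2$.

\emph{Symmetrization.} Write $\vv\phi(\vv z)=W\vv z-G\vv z-\vv b^\circ+\theta\vv e_o$, where $G$ is five times the adjacency matrix of the conflicts. Here $\vv b^\circ\ge\vv0$ and $|W_{vv'}|\le2$, and $W_{vv'}=0$ unless $v$ has a higher level than $v'$. Let $\nu=|\cN|$ and $\gamma=(4\nu)^{-(N+4)}/\Theta$, and let $D$ be diagonal with entries $\gamma^{\mathrm{level}(v)}$. Set
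\[
Q=I+G-DWD^{-1}-D^{-1}W^\top D,\qquad \vv b=D\vv b^\circ,\qquad \vv c=\vv e_o,\qquad \mu=\gamma^{N+4}/4 .
\]
On $S(\theta)$ the matrix $G$ vanishes, so there $Q\succeq(1-4\nu\gamma)I\succeq I/2$. Let $\vv y(\theta)$ be the unique minimizer of $\frac12\vv y^\top Q\vv y+(\vv b-\theta\vv c)^\top\vv y$ over nonnegative vectors supported in $S(\theta)$. It is zero for $\theta\le0$. With $\vv z=D^{-1}\vv y$,
\[
\vv\sigma=D\big(\vv z-\vv\phi(\vv z)-W'\vv z\big),\qquad W'=D^{-2}W^\top D^2,\qquad |W'_{vv'}|\le2\gamma^2 .
\]
The optimality conditions say that $z_v=[\phi_v(\vv z)+(W'\vv z)_v]_+$ on $S(\theta)$. Let $E_i$ be the largest value of $|z_v-\bar z_v|$ on levels up to $i$, with $E_{-1}=0$. Then $E_i\le2\nu E_{i-1}+2\nu\gamma^2\|\vv z\|_\infty$, so $\|\vv z-\bar{\vv z}\|_\infty\le(\gamma/\Theta)\|\vv z\|_\infty$. It follows that
\begin{equation}\label{eq:close}
\|\vv z-\bar{\vv z}\|_\infty\le2\gamma,\qquad \|\vv\phi(\vv z)+W'\vv z-\vv\phi(\bar{\vv z})\|_\infty\le14\nu\gamma\le1/4 .
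\end{equation}
Together with~\eqref{eq:blocked}, this proves (i).

The set $S(\theta)$ changes only at half-integers. At such a point, the nodes that enter or leave have $\phi_v(\bar{\vv z})=-1/2$, so $z_v=0$ by~\eqref{eq:close}. The minimizer is therefore also the minimizer for the sets on either side, and $\vv y$ is continuous.

Finally, $\phi_Z(\bar{\vv z})$ is at most $-1$ for $\theta\le\Theta-2$ and equals $1$ at $\Theta$. We have $\phi_Y(\bar{\vv z})=-1$ for $\theta\le0$, and for all $\theta$ in a no-instance. In a yes-instance, $\Phi^i(\vv a)$ has first bit one for some $i<2^N$, and $\phi_Y(\bar{\vv z})=1$ at $\theta=L(i+1)\le\Theta-2$. Now~\eqref{eq:close} gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Let $\vv s$ be an optimal corner, with portfolio $\vv\beta$. All $k$ of its weights are nonzero. Otherwise $\vv\beta$ would remain optimal after any one asset was added to its support. Then $\Sigma\vv\beta$ would be a multiple of $\one$, contrary to the hypothesis.

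If $s_j=1$, then~\eqref{eq:A}, applied to the selected assets, gives $\partial_jf_\delta(\vv s)=-2\delta(\Sigma_{[\vv s]}^{-1}\one)_j^2<0$. If $s_j=0$, then $\partial_jf_\delta(\vv s)=0$, because~\eqref{eq:f} is even in $t_j$. Hence, for any $\delta_0>0$ and all $(\delta,\vv t)$ near $(\delta_0,\vv s)$, the unique minimizer of $\nabla f_\delta(\vv t)^\top\vv u$ over $\cS_k$ is $\vv s$. So $\vv s$ is the only stationary point nearby. The set of $\delta$ with $\vv t(\delta)=\vv s$ is thus open and closed, which proves (i).

For (ii), note that
\[
f_\delta(\vv t)=\min_{\vv z}\big\{(T\vv z)^\top(\Sigma-\delta I)(T\vv z)+\delta\|\vv z\|^2-2\vv t^\top\vv z\big\}
\]
is concave in $\vv t$ at $\delta=\eta_1$. Its minimizers then form a union of faces with optimal corners. These corners are isolated stationary points, so each face is a single corner. By (i), a continuous curve of global minimizers would be constant and equal to some $\vv s$. But as $\delta\to0$, $f_\delta((k/p)\one)$ tends to $-\one^\top\Sigma^{-1}\one$, which is less than $-\one^\top\Sigma_{[\vv s]}^{-1}\one$.
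\end{proof}

The remaining proofs use two general lemmas about smooth functions on a simplex. Distances between points of a simplex are measured in $\ell_1$.

\begin{lemma}\label{lem:isolate}
Let $\bar{\vv x}\in\Delta$ be supported in $S$, let $i\in S$, and let $B$ be the closed ball of radius $r$ about $\bar{\vv x}$ in $\Delta$. Suppose that, throughout $B$,
\begin{itemize}
\item[(a)] $g_j>g_i$ for all $j\notin S$;
\item[(b)] $\vv h^\top\nabla^2F\,\vv h\ge c_0\|\vv h\|_1^2$ for all zero-sum $\vv h$ supported in $S$, where $c_0>0$.
\end{itemize}
Then any stationary point in $B$ is supported in $S$, is regular, and is the unique minimizer of $F$ on $B$. Suppose also that $0\le c_1<c_0r$ and that $\vv g(\bar{\vv x})^\top(\vv x-\bar{\vv x})\ge-c_1\|\vv x-\bar{\vv x}\|_1$ for all $\vv x\in\Delta$ supported in $S$. Then there is a stationary point within $c_1/c_0$ of $\bar{\vv x}$.
\end{lemma}
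\begin{proof}
Let $B_S$ be the part of $B$ supported in $S$. By (a), stationary points in $B$ lie in $B_S$. So do minimizers on $B$, since moving mass from $j\notin S$ to $i$ stays in $B$ and lowers $F$. By (b), $F$ is strictly convex on $B_S$, and the first claim follows.

The minimizer $\vv x^*$ on $B_S$ satisfies
\[
c_0\|\vv x^*-\bar{\vv x}\|_1^2\le\big(\vv g(\vv x^*)-\vv g(\bar{\vv x})\big)^\top(\vv x^*-\bar{\vv x})\le c_1\|\vv x^*-\bar{\vv x}\|_1 .
\]
It minimizes $F$ on $B$ and lies at distance less than $r$ from $\bar{\vv x}$, so it is stationary.
\end{proof}

\begin{lemma}\label{lem:track}
Let $F_\delta(\vv x)$ be smooth in $(\delta,\vv x)$, and let $\vv x(\delta)$ be a continuous curve of regular minimizers on a compact interval. For every $r>0$ there is $r'>0$ such that the following holds in all slow runs for $F_\delta$, while $\delta$ is in that interval. Once an iterate is within $r'$ of $\vv x(\delta)$, all later iterates are within $r$ of the current $\vv x(\delta)$.
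\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:isolate} near each point of the curve, with $S$ the set of assets of least score. By compactness we may decrease $r$ so that $\vv x(\delta)$ is always the only stationary point, and the unique minimizer, within distance $r$ of itself.

Put $e=F_\delta(\vv x)-F_\delta(\vv x(\delta))$ and $\mathrm{gap}=\vv x^\top\vv g-\min_jg_j$. The gap vanishes only at stationary points. Choose $e_0>0$ such that $e>e_0$ at all distances in $[r/2,r]$. On the compact set where the distance is at most $r$ and $e\ge e_0/2$, the gap is bounded away from zero.

One step, followed by a possible change of $\delta$, increases the distance by at most $2\alpha+o(1)$. It changes $e$ by at most
\begin{equation}\label{eq:step}
-\alpha\,\mathrm{gap}+c_2\alpha^2+o(1),
\end{equation}
where $c_2$ is a constant and $o(1)\to0$ uniformly as $n\to\infty$. In slow runs, $e$ therefore decreases when $e\ge e_0/2$ and stays below $e_0$ otherwise. So the set where $e\le e_0$ and the distance is less than $r/2$ is invariant. This set contains a uniform neighbourhood of the curve.
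\end{proof}

We now construct the covariance matrix. Take the data of Lemma~\ref{lem:qp} and set
\[
\xi=(10\Lambda)^{-2},\qquad M=|\cN|/\xi^2,\qquad \tau=1-1/M .
\]
Multiply $Q,\vv b,\vv c,\mu$ by a common positive factor so that $\|Q\|\le1/M$ and $\|\vv c\|\le1$. Let $\kappa=5\xi$ for Theorems~\ref{thm:branch} and~\ref{thm:main}(i), and $\kappa=2^{\Lambda+1}$ for Theorem~\ref{thm:main}(ii).

Let $\rho>0$ be small. Below, $O(\cdot)$ hides factors that are independent of $\rho$ and $\delta$ and are at most $2^{\mathrm{poly}}$, where poly denotes a fixed polynomial in $\Lambda$ and the size of the instance. All our requirements on $\rho$ can therefore be met with $\rho=2^{-\mathrm{poly}}$.

\paragraph{Working assets.} Let $\cR$ be a set of $M$ reservoirs, and call $\cW=\cN\cup\cR$ the working assets. Choose a rational $\omega$ within $\rho^4$ of $\tau^{3/2}$, and put $\chi=1/(2M\omega(\tau^{-2}-1))\le1/2$. Define a vector $\vv w$ and a symmetric matrix $K$ on $\cW$ by
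\begin{align*}
\vv w_\cN&=\one+\tfrac12(\rho^3\vv b+\rho^2\vv c),&
K_{\cN\cN}&=\tfrac14\Big(3I+\tfrac3{M-1}J-Q\Big)+\kappa\,\vv e_Y\vv e_Y^\top+\xi\,\vv e_Z\vv e_Z^\top,\\
\vv w_\cR&=\omega\one,&
K_{\cR\cR}&=\tfrac34\omega^2\big(I-J/M\big)+\rho^4J,\qquad K_{\cN\cR}=\rho^2\chi\,\vv c\one^\top .
\end{align*}
Since $K_{\cN\cN}\succeq I/2$, a Schur complement shows that $K\succeq0$. Put $P=K+\frac3{4M}\vv w\vv w^\top$. Then
\begin{equation}\label{eq:P}
P=\tfrac34I+\kappa\,\vv e_Y\vv e_Y^\top+\xi\,\vv e_Z\vv e_Z^\top+E,\qquad\|E\|\le\xi .
\end{equation}
Indeed, up to $O(\rho)$, the diagonal blocks of $E$ have norm at most $2\xi^2$ and its off-diagonal block has norm at most $3\xi/4$. Let $C=P^{-1}$ and $d=4/3+3\xi$. By~\eqref{eq:P}, $dI-C\succeq\xi I$. When $\kappa=5\xi$, also $dI-C\preceq14\xi I$.

\paragraph{Anchors.} Put $\vv r=\one-C\vv w/2$, so that $\|\vv r\|^2\le4|\cW|$. Take $M'\ge80|\cW|/\xi$ anchors, and let $X=\vv r\one^\top/M'+X'$ be a $|\cW|\times M'$ matrix. The rows of $X'$ are to have disjoint supports, zero sums, and squared norms $1-C_{jj}/d-r_j^2/M'\in(0,1)$.

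To build a row, write half of its squared norm as a sum of rational squares. For each square $z^2$, use $1600$ entries $z/40$ and $1600$ entries $-z/40$. A fraction $u/v=uv/v^2$ is a sum of at most $2\log_2(uv)+2$ rational squares, by the binary expansion of $uv$. The number of columns needed grows only logarithmically with $M'$, so a polynomial $M'$ suffices.

We have $X\one=\vv r$, each column of $X$ has $\ell_1$ norm at most $1/20$, and $\|X\|^2\le\xi+\max_j(1-C_{jj}/d)$. Define
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{pmatrix}C+dXX^\top&dX\\ dX^\top&dI\end{pmatrix},\qquad\text{so that}\qquad
\Sigma^{-1}=\begin{pmatrix}P&-PX\\-X^\top P&I/d+X^\top PX\end{pmatrix}.
\end{equation}
The matrix $\Sigma$ is rational and positive definite, and all its diagonal entries equal $d$. When $\kappa=5\xi$, we have $\|X\|^2\le12\xi$, and hence
\begin{equation}\label{eq:near}
\|\Sigma/d-I\|\le23\xi+\sqrt{12\xi}\le1/\Lambda .
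\end{equation}

Let $F_\delta$ be the objective in (S1) for this $\Sigma$. The vector $2\Sigma^{-1}\one$ equals $\vv w$ on $\cW$ and $(2/d)\one-X^\top\vv w$ on the anchors, and we denote all its entries by $w_j$. When $\vv x$ is supported on $\cW$, we have $F_\delta=F_\delta^{P,\vv w}$, and the anchor part of $\vv\beta$ is $(2/d)\one-X^\top\vv\beta_\cW$. For such $\vv x$,
\begin{equation}\label{eq:anchor}
\|\vv\beta_\cW\|_\infty\le2\quad\Longrightarrow\quad 1.36\le\beta_j\le1.6\ \text{ and }\ g_j>1.8\ \text{ for every anchor }j .
\end{equation}

Let $\vv x^0$ be the uniform distribution on $\cR$. For $0<\delta\le1+\rho\Theta$, put $\theta=(\delta-1)/\rho$ and
\[
\bar{\vv x}(\delta)=\rho^3\vv y(\theta)+\big(1-\rho^3\one^\top\vv y(\theta)\big)\vv x^0,\qquad F_\delta^+=F_\delta+x_Y+x_Z .
\]

\begin{lemma}\label{lem:curve}
There is a continuous curve $\vv x(\delta)=\bar{\vv x}(\delta)+O(\rho^4)$ on $(0,1+\rho\Theta]$, supported in $S(\theta)\cup\cR$, with the following properties. Scores refer to $F_\delta$, and $V$ denotes either output.
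\begin{itemize}
\item[(i)] $\vv x(\delta)$ is a regular minimizer of $F_\delta^+$. At this point the reservoirs have the least score among assets other than the outputs, and the anchors have larger scores.
\item[(ii)] At $\vv x(\delta)$, the score of $V$ is above that of the reservoirs if $\sigma_V(\theta)\ge\mu$, and below it if $\sigma_V(\theta)\le-\mu$.
\item[(iii)] Let $1\le\delta\le1+\rho\Theta$, and let $\vv x\in\Delta$ be supported on $\cW$ and within $\rho$ of $\vv x^0$. If $V$ has least score at $\vv x$, then it is the only asset of least score at $(1-s)\vv x+s\vv e_V$, for every $s\in(0,1]$.
\item[(iv)] Let $\delta\le6\cdot10^{-4}\eta_p$ and $\cU=\{\vv x\in\Delta:\max_jx_j\le1/2\}$. On $\cU$, the function $F_\delta$ is strongly convex, and neither an anchor nor an asset with $x_j\ge1/4$ has least score. The point $\vv x(\delta)$ is the unique global minimizer of $F_\delta$ on $\Delta$.
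\end{itemize}
\end{lemma}

\begin{proof}
By (S2), we may compare the working assets using $F^{K,\vv w}_\delta$, and we do so in parts (i)--(iii). For this function,
\begin{equation}\label{eq:rational}
\vv\beta=T^2\vv\psi,\qquad g_j=t_j\psi_j^2,\qquad\big(T^2+\delta K(I-T^2)\big)\vv\psi=\vv w .
\end{equation}
These formulas extend by continuity to $t_j=0$ wherever the last matrix is invertible.

Call the data with $\rho=0$ and $\omega=\tau^{3/2}$ the \emph{limit data}. For them, the determinant of that matrix is at least $\frac34\tau^{2M}\ge1/32$ at $\vv x^0$ for $0\le\delta\le2$, and on the segments $[\vv x^0,\vv e_V]$ for $\delta=1$. By Cramer's rule, $\vv\beta$, $\vv g$ and their first two derivatives in $(\vv x,\delta,K,\vv w)$ are $O(1)$ within distance $2^{-\mathrm{poly}}$ of these sets. The computations below give $\|\vv\beta\|_\infty\le2$ there. Since (S2) only shrinks $\vv\beta$ and $\vv g$, statement~\eqref{eq:anchor} shows that the anchors never have least score in parts (i)--(iii).

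\emph{Parts (i) and (ii).} Evaluate $\vv\beta=\vv w-KA\vv\beta$ at $\bar{\vv x}(\delta)$. The reservoirs are interchangeable there, so the term $I-J/M$ contributes nothing. Also $A_{jj}=2\delta\rho^3y_j+O(\rho^6)$ for a node $j$. For a reservoir $i$ we obtain $\beta_i=\tau^{3/2}+O(\rho^4)$, and so
\[
g_i=1-\frac{3\rho^3}{M-1}\one^\top\vv y+O(\rho^4).
\]
For the nodes, the choice of $\chi$ gives
\begin{align*}
2(\vv\beta_\cN-\one)&=\rho^3\vv b+\rho^2(1-\delta)\vv c-4\delta\rho^3K_{\cN\cN}\vv y+O(\rho^4),\\
\vv g_\cN&=\one+2(\vv\beta_\cN-\one)+3\rho^3\vv y+O(\rho^4).
\end{align*}
Now $1-\delta=-\rho\theta$ and $y_Y=y_Z=0$, and $\vv y\ne\vv0$ only when $\delta=1+O(\rho)$. Therefore
\begin{equation}\label{eq:key}
g_j-g_i=\rho^3\sigma_j(\theta)+O(\rho^4)\qquad(j\in\cN,\ i\in\cR).
\end{equation}

By~\eqref{eq:derivs}, the Hessian at $\vv x^0$ for the limit data is block diagonal. Its node block is $3I-4\delta K_{\cN\cN}$. Its reservoir block has eigenvalue $3/\tau$ on $\one$, and eigenvalues at least $3/\tau-3\delta$ on $\one^\perp$. Let $\vv h$ sum to zero and be supported in $S(\theta)\cup\cR$, and let $\vv h_\perp$ be the part of $\vv h_\cR$ orthogonal to $\one$. Within distance $\rho$ of $\vv x^0$, the actual Hessian form at $\vv h$ is then at least
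\[
\vv h_\cN^\top\Big[(1-\delta)\Big(3I+\tfrac3{M-1}J\Big)+\delta Q\Big]\vv h_\cN+\Big(\frac3\tau-3\delta\Big)\|\vv h_\perp\|^2-O(\rho)\|\vv h\|^2 .
\]
By Lemma~\ref{lem:qp}(i), this is at least $c_0\|\vv h\|_1^2$ with $1/c_0=O(1)$.

Apply Lemma~\ref{lem:isolate} on the simplex of $\cV\cup\cR$, with $S=S(\theta)\cup\cR$ and $r=\rho^{7/2}$. Scores vary by $O(r)$ on the ball, so~\eqref{eq:key} gives condition (a). Since $\vv\sigma\ge0$ on $S(\theta)$ and $\vv y^\top\vv\sigma=0$, it also gives the last hypothesis with $c_1=O(\rho^4)$. We obtain a regular minimizer $\vv x(\delta)$ on this simplex, within $O(\rho^4)$ of $\bar{\vv x}(\delta)$, which is the only stationary point in the ball. The curve is continuous because $\bar{\vv x}$ is continuous and limits of stationary points are stationary.

All reservoirs have positive mass at $\vv x(\delta)$, and~\eqref{eq:key} remains valid there. This proves (ii). Adding one to the scores of the outputs places them above the reservoirs, which proves (i).

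\emph{Part (iii).} First take the limit data, $\delta=1$ and $\vv x=\vv x^0$. All working assets have score one at $s=0$. Write $t=1-s$. A reservoir has $\beta_i=\omega$ and score $(1+s/(M-1))^{-3}\ge1-3s/(M-1)$. For a node $j\ne V$ we have $|K_{jV}|\le1/(M-1)$ and $K_{VV}\ge3/4+\xi$. Hence
\[
|\beta_j-1|=\frac{|K_{jV}|(1-t^2)}{t^2+K_{VV}(1-t^2)}\le\frac{3s}{M-1},\qquad g_j\ge1-\frac{6s}{M-1}.
\]
The AM--GM inequality gives $(3+t^2)/4\ge\sqrt t$, so
\[
g_V=\frac{t}{\big(t^2+K_{VV}(1-t^2)\big)^2}\le\frac{t}{(\sqrt t+\xi s)^2}\le\frac1{(1+\xi s)^2}\le1-\xi s .
\]
Thus $g_j-g_V\ge\xi s/2$ for every working asset $j\ne V$. For the actual data, $\delta$ and $\vv x$, the derivative of $g_j-g_V$ in $s$ changes by $O(\rho)$, and its value at $s=0$ is nonnegative by hypothesis. Hence $g_j-g_V\ge(\xi/2-O(\rho))s>0$.

\emph{Part (iv).} We return to $F_\delta$ on all assets. We have $0.99\le w_j\le1.6$ for every $j$. On $\cU$ we have $t_j^{-2}-1\le6x_j$, so each row of $\Sigma^{-1}A$ has $\ell_1$ norm at most $6\delta/\eta_p$. Consequently
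\begin{equation}\label{eq:small}
\|\vv\beta-\vv w\|_\infty\le10\delta/\eta_p\le0.006 .
\end{equation}
The Hessian is positive definite by~\eqref{eq:derivs}. Some reservoir has $x_i\le1/M$, and its score is below $1.1$. Anchors and assets with $x_j\ge1/4$ have scores above $1.8$.

The point $\vv x(\delta)$ lies in $\cU$ and is stationary for $F_\delta$, by (i), (ii) and Lemma~\ref{lem:qp}. It is therefore the unique minimizer on $\cU$, with value at most $F_\delta(\vv x^0)\le\frac12M\omega^2(\tau^{-2}-1)<1$. Finally, $F_\delta$ is nondecreasing in each coordinate of $\vv x\in[0,1]^p$. If $x_j>1/2$, then
\[
F_\delta(\vv x)\ge F_\delta(\vv e_j/2)=\frac{3w_j^2}{2\big(1+3\delta(\Sigma^{-1})_{jj}\big)}>1.4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:branch}]
Take~\eqref{eq:Sigma} with $\kappa=5\xi$, and let $\bar\delta=1+\rho(\Theta-2)$. For a no-instance, both outputs score above the reservoirs along $\vv x(\delta)$ for $\delta\le\bar\delta$. By Lemma~\ref{lem:curve}, this curve is a principal branch.

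For a yes-instance, there is a first $\delta^*\in(1,\bar\delta]$ at which $Y$ ties with the reservoirs. Any principal branch agrees with $\vv x(\delta)$ for small $\delta$, by Lemma~\ref{lem:curve}(iv). It then agrees on $(0,\delta^*)$ by the local uniqueness in Lemma~\ref{lem:isolate}, and at $\delta^*$ by continuity. The direction $\vv e_Y-\vv x^0$ is supported on assets of least score at $\vv x(\delta^*)$. The curvature of $F^{K,\vv w}_{\delta^*}$ in that direction is
\[
3-4K_{YY}+\frac3{M-1}+O(\rho)=Q_{YY}-4\kappa+O(\rho)<0 .
\]
So $\vv x(\delta^*)$ is not regular, and there is no principal branch on $(0,\bar\delta]$.

Divide $\Sigma$ and $\bar\delta$ by $d$ and use~\eqref{eq:near}. The theorem follows from Lemma~\ref{lem:orbit}, since PSPACE is closed under complement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyse slow runs for the matrix~\eqref{eq:Sigma} on any geometric grid with fixed endpoints $\delta_1\le3\cdot10^{-4}\eta_p$ and $\delta_{\max}\ge1.3$. This includes the grid of \texttt{Grid-FW}, since $\eta_1\ge d$. For a yes-instance, let $V=Y$ and choose $\bar\theta\le\Theta-2$ with $\sigma_Y(\bar\theta)\le-\mu$. For a no-instance, let $V=Z$ and $\bar\theta=\Theta$. We show that the final portfolio drops $V$.

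\emph{The convex phase.} Suppose that $\delta\le2\delta_1$ and $\alpha\le1/4$. The run starts at $\vv x=\one/p$. By Lemma~\ref{lem:curve}(iv), it stays in $\cU$ and picks no anchor. Convexity gives $\mathrm{gap}\ge e$ in~\eqref{eq:step}. For large $n$, we therefore have $e\le2c_2\alpha$ after a number of steps that does not depend on $n$ or $m$, and these steps occur while $\delta\le2\delta_1$. By strong convexity, the iterate is then as close to $\vv x(\delta)$ as we wish, provided that $\alpha$ is small.

\emph{The computation.} For $\delta\in[\delta_1,1]$, the outputs and anchors score above the reservoirs at $\vv x(\delta)$, and this point is a regular minimizer of $F_\delta$. By Lemma~\ref{lem:track}, the run stays close to the curve up to $\delta=1$ and picks none of these assets on the way.

From then on, and until it picks an output, the run is also a run for $F^+_\delta$. By Lemma~\ref{lem:track}, it stays close to the curve during this time, as long as $\delta\le1+\rho\bar\theta$. Along this part of the curve, the anchors and the other output score above the reservoirs, so they are not picked. Near its end, $V$ has strictly least score. Hence the run picks $V$ at some pair $(\delta,\vv x)$ with $1\le\delta\le1+\rho\bar\theta$ and $\|\vv x-\vv x^0\|_1\le\rho$.

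\emph{The jump.} Fix $\alpha$. Let $\mathcal K$ be the compact set of pairs $(\delta,\vv x)$ that satisfy the hypotheses of Lemma~\ref{lem:curve}(iii), including that $V$ has least score. No anchor has been picked, so the mass on the anchors at the pair just found tends to zero as $n\to\infty$. That pair therefore approaches $\mathcal K$, uniformly in $m$ and in the tie-breaking.

By Lemma~\ref{lem:curve}(iii) and continuity, $V$ is the only asset of least score on a neighbourhood of the compact set
\[
\big\{\big(\delta,(1-s)\vv x+s\vv e_V\big):(\delta,\vv x)\in\mathcal K,\ \alpha\le s\le1\big\}.
\]
Over any fixed number of steps, $\delta$ changes by $o(1)$. For large $n$ the run thus picks $V$ repeatedly, until it enters any prescribed ball about $\vv e_V$.

At $\vv e_V$ the scores of $F_\delta$ do not depend on $\delta$, by (S1) and the derivatives computed in the proof of Theorem~\ref{thm:jump}. So $V$ is the only asset of least score on some ball about $\vv e_V$, for all $\delta\in[1,\delta_{\max}]$. The run never leaves that ball, and the final portfolio drops $V$.

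\emph{The variances.} Let $\Gamma=\one^\top\Sigma^{-1}\one$. By block inversion, dropping asset $j$ gives variance $1/(\Gamma-\ell_j)$, where $4\ell_j=w_j^2/(\Sigma^{-1})_{jj}$. From~\eqref{eq:P}, \eqref{eq:Sigma} and~\eqref{eq:anchor}, we have $P_{YY}\ge3/4+\kappa-\xi$ and
\[
4\ell_Y=\frac{1+O(\rho)}{P_{YY}},\qquad
4\ell_j\ge\frac{1-\xi}{3/4+2\xi}\quad(j\in\cW\setminus\{Y\}),\qquad
4\ell_j\ge\frac{1.8}{3/4+\|P\|/400}\quad(j\text{ an anchor}).
\]
Since $\kappa\ge5\xi$ and $\|P\|\le P_{YY}+2\xi$, dropping $Y$ is the unique optimum. Together with~\eqref{eq:near}, this proves the theorem with property (i), for the matrix $\Sigma/d$.

For (ii), take $\kappa=2^{\Lambda+1}$, so that $\ell_j/\ell_Y\ge\kappa$ for all $j\in\cW\setminus\{Y\}$. Put
\[
\Sigma'=\Sigma-(1/\Gamma-\zeta)J,\qquad
\zeta=\min\Big\{\frac1\Gamma,\ \frac{\ell_Y}{\Gamma(\Gamma-\ell_Y)},\ \frac{\rho^4}{p\operatorname{tr}\Sigma^{-1}}\Big\}.
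\]
This matrix is positive definite and has constant diagonal. That diagonal is at least $1.3$, since $\Gamma\ge M'/d$. We have $\Sigma'\preceq\Sigma$, and the unconstrained minimum variance under $\Sigma'$ is $\zeta$. Hence the least eigenvalue of $\Sigma'$ is at most $p\zeta\le\rho^4\eta_p$. By Appendix~\ref{app:scaling}, a run for $\Sigma'$ is a run for $\Sigma$ on a grid of the kind analysed above, with $\delta_1\le\rho^4\eta_p$.

In the convex phase, \eqref{eq:small} now gives $\vv\beta=\vv w+O(\rho^4)$. Some reservoir has score at most $1+O(\rho^4)$. Since $b_Y=\sigma_Y(0)\ge\mu$, we have $g_Y\ge1+\rho^3\mu-O(\rho^4)$. Thus $Y$ is not picked in this phase either, and for a no-instance every picked asset lies in $\cW\setminus\{Y\}$.

Under $\Sigma'$, dropping $j$ gives variance $\zeta+\ell_j/(\Gamma(\Gamma-\ell_j))$. For $j\in\cW\setminus\{Y\}$, the ratio of this variance to the optimum is at least $\ell_j/(2\ell_Y)\ge2^\Lambda$. Dividing $\Sigma'$ by its diagonal entry completes the proof.
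\end{proof}

\end{document}
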